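# GAUSSIAN SMOOTHING OF A NONSMOOTH LOWER LEVEL IN BLACK-BOX BILEVEL OPTIMIZATION IS CONSISTENT EXACTLY FOR SIMPLE POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-free bilevel methods replace both objectives by Gaussian convolutions and seek a stationary point of the smoothed problem. Their analyses require a lower level with a Lipschitz Hessian, so nonsmooth regularizers may appear only in the upper level. We ask what the smoothed problem finds when a convex piecewise linear term $r$ lies inside the lower-level black box. If every subdifferential of $r$ is a simple polytope, then under a generic transversality condition all limits of smoothed stationary points are Clarke stationary. For every other $r$, there is an open set of problems on which the smoothed gradient flow, started anywhere in a fixed open set, is trapped near a point that is not Clarke stationary, however small the smoothing radii are. Thus smoothing is sound for the Lasso, for the sorted $\ell_1$ norm and for total variation on a path. It is unsound for the fused Lasso, for the $\ell_\infty$ norm and for total variation on a grid.

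## 1 INTRODUCTION

Bilevel optimization (BO) underlies hyperparameter selection, meta-learning (Franceschi et al., 2018) and the learning of image regularizers (Kunisch & Pock, 2013). It takes the form

$$\min_{x\in\mathcal X}\ F(x)+h(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^{d_1}$ and $h$ are convex and $g$ is strongly convex in $y$.

When only function values are available, Aghasi & Ghadimi (2024) convolve $f$ and $g$ with Gaussians and differentiate the resulting bilevel problem. BreZOSBA (Anonymous, n.d.) adds a nonsmooth regularizer $h$, which it leaves unsmoothed and handles by a Bregman step. Aghasi et al. (2025) and Rando & Vaiter (2026) reduce the query complexity for smooth problems to $O((d_1+d_2)\epsilon^{-2})$. All of these works assume that $\nabla^2g$ is Lipschitz.

In applications, however, the nonsmooth term often belongs to the training problem. It is then inside the black box and is smoothed along with everything else. For a single-level Lipschitz function this is harmless, because limits of smoothed gradients are Clarke subgradients (Ermoliev et al., 1995). In BO the convolution is taken before the $\arg\min$, so that result does not apply. This raises a question. *Which nonsmooth regularizers can be moved into the lower level without making the smoothed problem find wrong points?*

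**Table 1:** Does stationarity pass from the Gaussian-smoothed problem to Problem (1) as the radii vanish? UL and LL denote the upper and lower level, S smooth and NS nonsmooth.

| Result | UL | LL | Answer |
|---|---|---|---|
| Aghasi & Ghadimi (2024) | S | Lipschitz Hessian | yes |
| Anonymous (n.d.) | NS | Lipschitz Hessian | yes |
| Theorem 1 | NS | S + any simple polyhedral term | yes, generically |
| Theorem 1 | NS, $d_1=1$ | S + any polyhedral term | yes, generically |
| Theorem 2 | S | S + any non-simple polyhedral term | no, on an open set of problems |

In this paper, we answer the question for all convex piecewise linear terms. The criterion is combinatorial: in each subdifferential $K$, every vertex must lie on exactly $\dim K$ edges. The positive half holds for all relative sizes of the smoothing radii. It depends on the Gaussian tail and fails for a Student kernel. The negative half produces false local minimizers whose basins of attraction do not shrink with the radii. We then classify the common regularizers and give a three-dimensional example that can be checked by hand.

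## 2 Related Works

### 2.1 Black-Box Bilevel Optimization

Besides the methods above, several works perturb $x$ outside the $\arg\min$ (Gu et al., 2021; Cui et al., 2023; Jiang & Bolognani, 2026). This approach tolerates a nonsmooth solution map, but it needs a lower-level solution or response for each perturbation. Smoothing $g$ itself avoids that cost and allows single-loop algorithms such as BreZOSBA. Our results concern this second construction, whichever algorithm is used to solve it.

### 2.2 Smoothing and Nonsmooth Implicit Differentiation

Gradient consistency is the standard requirement on a smoothing method (Chen, 2012). For box constraints, Jacobian consistency goes back to Chen et al. (1998). Facchinei et al. (1999), Kunisch & Pock (2013) and Okuno et al. (2021) smooth known scalar kinks one at a time and derive multiplier conditions in the limit. The separable case of Theorem 1 is close to these works. What is new here is the case of arbitrary simple polytopes, whose kinks interact under convolution, together with the converse.

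Bolte et al. (2021) show that inverting elements of a Clarke Jacobian can give matrices outside the Clarke Jacobian of the inverse map, and they use conservative Jacobians instead. Schechtman (2024) shows that gradient limits of definable families are conservative. A conservative field may have extra zeros. These results do not decide whether Gaussian smoothing creates such zeros, or whether they attract trajectories.

Gaussian-smoothed support functions are studied by Abernethy et al. (2014) and Berthet et al. (2020). Our Lemma 5 is a polyhedral analogue of the asymptotic independence of Gaussian extremes (Sibuya, 1960). The last step of Lemma 6 is a form of the fact that weighted least-squares solutions are averages of basic solutions (Ben-Tal & Teboulle, 1990).

## 3 Preliminaries

### 3.1 Notations

We write $\partial$ for the Clarke subdifferential, $\nabla_1,\nabla_2$ for partial gradients, and $\varphi$ for the standard normal density in the relevant dimension. The support function of a polytope $K$ is $\sigma_K(u)=\max_{z\in K}\langle u,z\rangle$. Faces are nonempty and include $K$.

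For a face $Q$, let $L(Q)$ be the linear space parallel to $Q$. Let $N_Q$ be the cone of those $u$ for which every point of $Q$ attains $\sigma_K(u)$. This cone spans $L(Q)^\perp$. An edge $e$ has length $|e|$ and unit direction $\hat e$.

A polytope is *simple* if each vertex lies on exactly $\dim K$ edges. In that case every set of edges at a vertex spans a face, and a face of codimension $k$ lies in exactly $k$ facets (Ziegler, 1995).

For $H\succ0$ and a subspace $V$, put $R_V(H)=U(U^\top HU)^{-1}U^\top$, where the columns of $U$ form a basis of $V^\perp$. We abbreviate $R_{L(Q)}(H)$ to $R_Q$.

### 3.2 Problem Setting

We study Problem (1) with

$$g(x,y)=q(x,y)+\sum_{i=1}^m\lambda_i(x)\,r_i(y),\qquad r=\sum_{i=1}^m r_i.\tag{2}$$

The algorithm need not know this decomposition. For stochastic objectives, $f$ and $g$ denote the expectations.

**Assumption 1.** *The function $f$ is $C^1$, and $q$ and $\lambda_i>0$ are $C^2$. These functions and their derivatives of those orders grow at most exponentially.*

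**Assumption 2.** *For every $x$, $q(x,\cdot)$ is $\mu_g$-strongly convex. Each $r_i$ is a maximum of finitely many affine functions.*

**Assumption 3.** *The set $\mathcal X$ is closed and convex, and $h:\mathbb R^{d_1}\to\mathbb R$ is convex.*

By strong convexity, $y^*$ and $F$ are locally Lipschitz. A point $x\in\mathcal X$ is *stationary* if $0\in\partial F(x)+\partial h(x)+N_{\mathcal X}(x)$, where $N_{\mathcal X}$ is the normal cone.

**Definition 1.** *The function $r$ is simple if the polytope $\partial r(y)$ is simple for every $y$.*

### 3.3 Gaussian Smoothing of Both Levels

Let $Z_1,Z_2$ be independent standard Gaussian vectors, and let $\nu=(\eta_1,\mu_1,\eta_2,\mu_2)$ collect four positive radii. As in Aghasi & Ghadimi (2024) and Anonymous (n.d.), define

$$f_\nu(x,y)=\mathbb E f(x+\eta_1Z_1,y+\mu_1Z_2),\qquad g_\nu(x,y)=\mathbb E g(x+\eta_2Z_1,y+\mu_2Z_2).$$

Let $y_\nu^*(x)$ minimize $g_\nu(x,\cdot)$, and put $F_\nu(x)=f_\nu(x,y^*_\nu(x))$. This function is smooth, and

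$$\nabla F_\nu=\nabla_1f_\nu-(\nabla^2_{21}g_\nu)^\top(\nabla^2_{22}g_\nu)^{-1}\nabla_2f_\nu,\tag{3}$$

where $\nabla^2_{21}g_\nu\in\mathbb R^{d_2\times d_1}$.

Fix a strongly convex $\psi$ with Lipschitz gradient and Bregman distance $\mathcal B_\psi$. For $0<\alpha\le1$, the stationarity residual of the smoothed problem is

$$\mathcal G_{\nu,\alpha}(x)=\frac{x^+-x}{\alpha},\qquad x^+=\arg\min_{x'\in\mathcal X}\Big\{\langle\nabla F_\nu(x),x'\rangle+h(x')+\tfrac1\alpha\mathcal B_\psi(x',x)\Big\}.$$

## 4 Hypergradients Before and After Smoothing

In this section, we express both $\partial F$ and $\nabla F_\nu$ through one polytope. The first involves its faces and the second its edges. All proofs are in the appendix.

### 4.1 The Clarke Subdifferential of the Hyper-Objective

Fix $\bar x$ and put

$$\bar y=y^*(\bar x),\quad K_i=\partial r_i(\bar y),\quad K=\sum_i\lambda_i(\bar x)K_i,\quad \bar z=-\nabla_2q(\bar x,\bar y)\in K.$$

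Let $Q_0$ be the smallest face of $K$ containing $\bar z$. The face of a Minkowski sum exposed by a vector is the sum of the faces that this vector exposes in the summands. Hence the cones $N_Q$, the spaces $L(Q)$ and the simplicity of $K$ do not depend on the positive weights.

Write $\bar z=\sum_i\lambda_i(\bar x)\bar z_i$ with $\bar z_i\in K_i$. With derivatives taken at $(\bar x,\bar y)$, set

$$H=\nabla^2_{22}q,\qquad B=\nabla^2_{21}q+\sum_i\bar z_i\nabla\lambda_i^\top,$$

$$\mathcal H(\bar x)=\operatorname{conv}\{\nabla_1f-B^\top R_Q\nabla_2f:\ Q\text{ a face of }K,\ \bar z\in Q\}.$$

We call $\bar x$ *transversal* if

$$\operatorname{range}B+H\,L(K)^\perp+L(Q_0)=\mathbb R^{d_2}.\tag{4}$$

Another choice of the $\bar z_i$ changes $B$ by a matrix with range in $L(Q_0)$, which affects neither $\mathcal H(\bar x)$ nor (4). Condition (4) holds whenever $B$ is onto. It also holds under strict complementarity, that is, when $Q_0=K$.

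**Lemma 1.** *(Faces give the subdifferential) We have $\partial F(\bar x)\subseteq\mathcal H(\bar x)$, with equality if $\bar x$ is transversal.*

**Lemma 2.** *(Transversality is generic) Let $q$ and the $\lambda_i$ be $C^\infty$. For almost every $a\in\mathbb R^{d_2}$, every point is transversal for the lower level $g(x,y)-\langle a,y\rangle$.*

### 4.2 The Smoothed Hessian as a Weighted Graph

Near $\bar y$ we have $r_i(y)=r_i(\bar y)+\sigma_{K_i}(y-\bar y)$. The difference of the two sides is Lipschitz and vanishes on a ball. On a smaller ball, its Gaussian convolution therefore tends to zero with all derivatives. We refer to this as *localization*. It reduces the problem to the function

$$\bar\sigma(w)=\mathbb E\,\sigma_K(w+Z_2),\qquad w=(y-\bar y)/\mu_2 .$$

For a vertex $v$ and an edge $e$, define

$$p_v(w)=\int_{N_v}\varphi(u-w)\,du,\qquad \gamma_e(w)=\int_{N_e}\varphi(u-w)\,du .$$

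The second integral uses $(d_2-1)$-dimensional measure. Thus $p_v$ is the probability that $v$ maximizes $\langle w+Z_2,\cdot\rangle$ over $K$. In Lemmas 3–5, the positive constants $c,C$ depend only on $K$.

**Lemma 3.** *(Edges give the Hessian) We have*

$$\nabla\bar\sigma=\sum_vp_v\,v,\qquad\nabla^2\bar\sigma=\sum_e|e|\,\gamma_e\,\hat e\hat e^\top.\tag{5}$$

*Each of $p_v(w)$ and $\gamma_e(w)$ lies between $c\,e^{-(\rho+1)^2/2}$ and $e^{-\rho^2/2}$, where $\rho$ is the distance from $w$ to the corresponding cone.*

The nonsmooth term contributes $\mu_2^{-1}\nabla^2\bar\sigma$ to the Hessian in (3). So events of probability about $\mu_2$ change the hypergradient by a constant amount, and the Gaussian tail matters.

## 5 Convergence Analysis

In this section, we let the radii tend to zero. We first control the edge weights. For a set $S$ of vertices, put $p(S)=\sum_{v\in S}p_v$, and let $\gamma(\partial S)$ be the sum of $\gamma_e$ over the edges with exactly one end in $S$.

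**Lemma 4.** *(Cuts) Suppose that $S$ omits a vertex maximizing $p_v(w)$. Then $p(S)\le C\gamma(\partial S)$, and $\gamma_e\le C\gamma(\partial S)$ for every edge with an end in $S$.*

**Lemma 5.** *(Tail independence) Let $Q$ be a face, $S$ the set of vertices outside $Q$, and $e$ an edge. Then $\gamma_e(w)\le C\,p(S)^{1+c}$ for all $w$, in each of the following cases:*

*(i) $Q$ is a vertex that does not lie on $e$;*

*(ii) $K$ is simple, and $Q$ is the intersection of two distinct facets, neither of which contains $e$.*

**Lemma 6.** *(Limits of inverse Hessians) Let $\mu_n\downarrow0$, $H_n\to H\succ0$, $\ell_{e,n}\to|e|$ and $\nabla\bar\sigma(w_n)\to\bar z$. Put*

$$M_n=\mu_n^{-1}\sum_e\ell_{e,n}\gamma_e(w_n)\hat e\hat e^\top .$$

*Suppose that $K$ is simple or that $\dim Q_0\ge\dim K-1$. Then every limit point of $(H_n+M_n)^{-1}$ lies in $\operatorname{conv}\{R_Q:Q\ni\bar z\}$.*

These lemmas give the positive half of our answer.

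**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that $r$ is simple or that $d_1=1$. Let $\nu_n\to0$ and $x_n\to\bar x$, where $\bar x$ is transversal. Then*

$$\operatorname{dist}\big(\nabla F_{\nu_n}(x_n),\ \partial F(\bar x)\big)\to0 .$$

*If also $\mathcal G_{\nu_n,\alpha_n}(x_n)\to0$, then $\bar x$ is stationary for Problem (1).*

For the converse, we identify Hessians that smoothing does produce, and a vector that the faces cannot produce.

**Lemma 7.** *(Hessians near a vertex) Let $e_j$ be the edges at a vertex $v$, directed away from it. Suppose that $\langle w_0,\hat e_j\rangle\le-1$ for all $j$, with equality exactly for $j\in I$. Define $\varrho>0$ by $\varphi(\varrho)=\mu$, put $w=\varrho w_0+s/\varrho$, and fix $\Theta>0$. As $\mu\to0$,*

$$\nabla\bar\sigma(w)=v+o(1),\qquad \mu^{-1}\nabla^2\bar\sigma(w)=\sum_{j\in I}|e_j|\exp(\langle s,\hat e_j\rangle)\,\hat e_j\hat e_j^\top+o(1),$$

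*uniformly over all $s$ with $\max_j\langle s,\hat e_j\rangle\le\Theta$.*

**Lemma 8.** *(A missing corner) Let $\mathcal C\subsetneq\mathbb R^k_+$ be a polyhedral cone. There is $b\in(0,1)^k$ with the following property. If $D=\operatorname{diag}(\kappa_1,\dots,\kappa_k)\succ0$ and all ratios $\kappa_i/\kappa_{i+1}$ are large enough, then $b$ is not a convex combination of the $D$-orthogonal projections of $\mathbf 1=(1,\dots,1)$ onto the linear spans of the faces of $\mathcal C$.*

**Theorem 2.** *Suppose that $r$ is not simple, and let $k$ be the least dimension of a non-simple subdifferential. Take $\lambda_i\equiv1$, $h=0$ and $\mathcal X=\mathbb R^k$. There exist an affine $f_0$, a quadratic $q_0$ that is strongly convex in $y$, a closed ball $\mathcal N\subset\mathbb R^{k+d_2}$, a nonempty open set $\mathcal U\subset\mathbb R^k$, and $T,\epsilon_0>0$ with the following property.*

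*Let $(f,q)$ satisfy Assumptions 1 and 2 and lie within $\epsilon_0$ of $(f_0,q_0)$ in $C^1(\mathcal N)\times C^2(\mathcal N)$. Then there is a transversal point $\tilde x$ such that:*

*(a) $\operatorname{dist}(0,\partial F(\tilde x))\ge\epsilon_0$;*

*(b) for all small $\nu$, $F_\nu$ has a local minimizer, and these minimizers tend to $\tilde x$ as $\nu\to0$;*

*(c) the solutions of $\dot x=-\nabla F_\nu(x)$ satisfy*

$$\lim_{\nu\to0}\ \sup_{x(0)\in\mathcal U}\ \sup_{t\ge T}\ \|x(t)-\tilde x\|=0 .$$

**Remark 1.** Together, the theorems say that stationarity passes to the limit at every transversal point of every problem (2) if and only if $r$ is simple. The failure in Theorem 2 survives small perturbations of $f$ and $q$, and it occurs with positive probability under any initialization with a positive density. Closeness is required only on $\mathcal N$, so $F$ may be taken bounded below.

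## 6 Applications

In this section, we apply the criterion and examine two explicit problems.

### 6.1 Common Regularizers

The subdifferentials of $\sigma_K$ are the faces of $K$, so $\sigma_K$ is simple exactly when $K$ is. The total variation $\sum_{ij\in E}|y_i-y_j|$ of a graph is the support function of a graphic zonotope. This zonotope is simple exactly when every biconnected component of the graph is complete (Postnikov et al., 2008, Section 5). Adding $\|y\|_1$ amounts to joining a new vertex to all the others.

**Table 2:** Consistency of Gaussian smoothing for lower-level regularizers.

| Regularizer | Polytope | Consistent |
|---|---|---|
| Lasso | cube | yes |
| $\max_iy_i$ | simplex | yes |
| Sorted $\ell_1$, strictly decreasing positive weights | signed permutohedron | yes |
| Total variation on a tree | parallelotope | yes |
| Total variation on a complete graph | permutohedron | yes |
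| Total variation on a grid of size at least $2\times2$ | zonotope | no |
| Fused Lasso ($\ell_1$ plus total variation on a path), $d_2\ge3$ | zonotope | no |
| $\ell_\infty$ norm, $d_2\ge3$ | cross-polytope | no |
| Sum of the $j$ largest entries, $2\le j\le d_2-2$ | hypersimplex | no |

The fused Lasso shows that a sum of two consistent regularizers can be inconsistent.

### 6.2 Weighted Lasso and Data Hyper-Cleaning

For $g=q(y)+\sum_i\exp(x_i)|y_i|$, every point is transversal. Indeed, each coordinate direction of $L(K)$ lies in $L(Q_0)$ or in $\operatorname{range}B$, and $L(K)+HL(K)^\perp=\mathbb R^{d_2}$. So Theorem 1 applies without a genericity condition.

Data hyper-cleaning with a ridge term and the hinge loss has the form (2), with sigmoid weights $\lambda_i$ and $r_i(y)=\max\{0,1-b_ia_i^\top y\}$. For data in general position, all subdifferentials are parallelotopes. Hence Theorem 1 applies at every transversal point.

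### 6.3 An Explicit Failure

Take $d_1=d_2=3$, $H=\operatorname{diag}(1,1,\tfrac14)$ and

$$f=15y_1+12y_2-3x_1-4x_2,\qquad g=\tfrac12y^\top Hy-x^\top y+\|y\|_\infty .$$

By Lemma 1, every Clarke subgradient of $F$ is an average of vectors $R_Q(15,12,0)^\top-(3,4,0)^\top$. Table 3 lists all cases.

**Table 3:** First minus second coordinate of these vectors.

| $L(Q)^\perp$ | Difference |
|---|---|
| $\{0\}$, $\{y_1=y_2\}$, $\{y_1=\pm y_3\}$, $\mathbb R(1,1,\pm1)$ | $1$ |
| $\mathbb R(1,-1,\pm1)$ | $11/3$ |
| $\mathbb R^3$, $\{y_1=-y_2\}$ | $4$ |
| $\{y_2=\pm y_3\}$ | $32/5$ |

Thus $\operatorname{dist}(0,\partial F(x))\ge1/\sqrt2$ for **every** $x\in\mathbb R^3$.

Now apply Lemma 7 at $v=(1,0,0)$ with $w_0=(\sqrt2,0,0)$. The four edge vectors are $(-1,\pm1,0)$ and $(-1,0,\pm1)$. Choose $s$ on the first axis so that each exponential equals $\sqrt2$. The Hessian of the smoothed norm then tends to $\operatorname{diag}(4,2,2)$. At the points $x_\nu=\mu_2Hw+\nabla\bar\sigma(w)\to(1,0,0)$, formula (3) gives

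$$\nabla F_\nu(x_\nu)\to\big(\tfrac{15}{5}-3,\ \tfrac{12}{3}-4,\ 0\big)=0 .$$

### 6.4 The Role of the Gaussian Kernel

Take $f=y_1$ and $g=\frac12\|y-x\|^2+\max\{0,y_1,y_2\}$, with $x,y\in\mathbb R^2$. The polytope is a triangle, which is simple, and $F(x)=\min\{x_1,0\}$ near the origin.

Smooth in $y$ with a density proportional to $(1+\|u\|^2)^{-3}$. Formula (5) remains valid with this density. At $w=-\varrho(1,1)$ and $\mu_2=\varrho^{-5}$, all three ratios $\gamma_e/\mu_2$ have positive finite limits as $\varrho\to\infty$, and the corresponding points $x$ tend to $0$. The limiting Hessian $M$ has $M_{12}<0$. The derivative of the smoothed hyper-objective in $x_2$ therefore tends to $[(I+M)^{-1}]_{12}>0$. So Theorem 1 is false for this kernel.

## 7 Conclusion

In this paper, we showed that Gaussian smoothing of both levels preserves stationarity at transversal points exactly when the polyhedral part of the lower level is simple. Otherwise it can create stable traps that persist as the radii vanish. The results are asymptotic in the radii and give no query bounds. We have not treated non-polyhedral terms. For a given non-simple $r$, we have located the least $d_1$ at which a transversal failure occurs only between $2$ and the number $k$ of Theorem 2.

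## REFERENCES

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. COLT, 2014.

A. Aghasi and S. Ghadimi. Fully zeroth-order bilevel programming via Gaussian smoothing. arXiv:2404.00158, 2024.

A. Aghasi, J. Kwon, and S. Ghadimi. Optimal zeroth-order bilevel optimization. arXiv:2510.03646, 2025.

Anonymous. Query efficient nonsmooth stochastic black-box bilevel optimization with Bregman distance. Manuscript under double-blind review, n.d.

A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. Linear Algebra Appl., 139, 1990.

Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. NeurIPS, 2020.

J. Bolte, T. Le, E. Pauwels, and A. Silveti-Falls. Nonsmooth implicit differentiation for machine learning and optimization. NeurIPS, 2021.

C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 30, 1975.

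X. Chen. Smoothing methods for nonsmooth, nonconvex minimization. Math. Program., 134, 2012.

X. Chen, L. Qi, and D. Sun. Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. Math. Comp., 67, 1998.

S. Cui, U. V. Shanbhag, and F. Yousefian. Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. Math. Program., 198, 2023.

Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets. The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim., 33, 1995.

F. Facchinei, H. Jiang, and L. Qi. A smoothing method for mathematical programs with equilibrium constraints. Math. Program., 85, 1999.

L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. ICML, 2018.

B. Gu, G. Liu, Y. Zhang, X. Geng, and H. Huang. Optimizing large-scale hyperparameters via automated learning algorithm. arXiv:2102.09026, 2021.

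A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 49, 1952.

Z. Jiang and S. Bolognani. Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses. arXiv:2609.08021, 2026.

K. Kunisch and T. Pock. A bilevel optimization approach for parameter learning in variational models. SIAM J. Imaging Sci., 6, 2013.

T. Okuno, A. Takeda, A. Kawana, and M. Watanabe. On $\ell_p$-hyperparameter learning via bilevel nonsmooth optimization. JMLR, 22, 2021.

A. Postnikov, V. Reiner, and L. Williams. Faces of generalized permutohedra. Doc. Math., 13, 2008.

M. Rando and S. Vaiter. ZOBA: An efficient single-loop zeroth-order bilevel optimization algorithm. arXiv:2601.21836, 2026.

S. Schechtman. The gradient's limit of a definable family of functions is a conservative set-valued field. arXiv preprint, 2024.

S. Scholtes. Introduction to Piecewise Differentiable Equations. Springer, 2012.

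M. Sibuya. Bivariate extreme statistics, I. Ann. Inst. Statist. Math., 11, 1960.

G. M. Ziegler. Lectures on Polytopes. Springer, 1995.

## A Detailed Proofs for Section 4

### A.1 Proof of Lemma 1

Let $Q\ni\bar z$ be a face. Since $HL(Q)^\perp\oplus L(Q)=\mathbb R^{d_2}$, the implicit function theorem gives locally unique $C^1$ maps $y_Q(x)\in\bar y+L(Q)^\perp$ and $\zeta_Q(x)\in L(Q)$ with

$$\nabla_2q(x,y_Q)+\sum_i\lambda_i(x)\bar z_i+\zeta_Q=0,\qquad y_Q(\bar x)=\bar y,\quad\zeta_Q(\bar x)=0.\tag{6}$$

Differentiation gives $y_Q'(\bar x)=-R_QB$.

*Inclusion.* For $x$ near $\bar x$, put $y=y^*(x)$ and let $Q=\sum_i\lambda_i(\bar x)\partial r_i(y)$ be the face exposed by $y-\bar y$. The vector $-\nabla_2q(x,y)$ lies in $\sum_i\lambda_i(x)\partial r_i(y)$ and tends to $\bar z$ as $x\to\bar x$. There are finitely many faces, so $\bar z\in Q$ when $x$ is close enough. Then $\bar z_i\in\partial r_i(y)$ for all $i$. Hence $y$ solves (6) with some $\zeta\in L(Q)$, and $y=y_Q(x)$.

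So $F$ is locally a continuous selection of the $C^1$ functions $f(x,y_Q(x))$. The Clarke subdifferential of such a selection lies in the convex hull of their gradients (Scholtes, 2012, Proposition 4.3.1). This hull is $\mathcal H(\bar x)$.

*Equality.* Fix $Q\ni\bar z$. Choose $n$ in the relative interior of $N_Q$ and $\zeta$ in the relative interior of $\operatorname{cone}(Q-\bar z)$. By (4), there are $u\in\mathbb R^{d_1}$, $n_0\in L(K)^\perp$ and $\zeta_0\in L(Q_0)$ with

$$Bu+H(n+n_0)+(\zeta+\zeta_0)=0 .$$

Thus $y_Q'(\bar x)u=n+n_0$ and $\zeta_Q'(\bar x)u=\zeta+\zeta_0$. These vectors lie in the same relative interiors, because $n_0$ and $\zeta_0$ belong to the lineality spaces of the two cones.

Consequently, for small $t>0$ and all $x$ near $\bar x+tu$, we have $y_Q(x)-\bar y\in N_Q$ and $\zeta_Q(x)=(z-\bar z)/2$ for some $z\in Q$. Write $z=\sum_i\lambda_i(\bar x)z_i$ with $z_i\in K_i$. Both $z_i$ and $\bar z_i$ belong to $\partial r_i(y_Q(x))$. So does their convex combination

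$$\bar z_i+\frac{\lambda_i(\bar x)}{2\lambda_i(x)}(z_i-\bar z_i).$$

Equation (6) is then the optimality condition for $g(x,\cdot)$. Hence $y^*=y_Q$ on open sets accumulating at $\bar x$, and $\nabla_1f-B^\top R_Q\nabla_2f\in\partial F(\bar x)$. □

### A.2 Proof of Lemma 2

The tuple $(K_i)=(\partial r_i(y))$ takes finitely many values. The points $y$ with a given tuple lie in an affine space $\mathcal A$ parallel to $(\sum_iL(K_i))^\perp$. For each tuple and each choice of faces $Q_i\subseteq K_i$, fix $z_i\in Q_i$ and consider the map

$$(x,y,\zeta)\in\mathbb R^{d_1}\times\mathcal A\times\sum_iL(Q_i)\ \longmapsto\ \nabla_2q(x,y)+\sum_i\lambda_i(x)z_i+\zeta .$$

By Sard's theorem, almost every $a$ is a regular value of all these maps. Any pair $(\bar x,\bar y)$ of the tilted problem gives a preimage of $a$ under the map with $Q_0=\sum_i\lambda_i(\bar x)Q_i$. Surjectivity of the differential there is (4). □

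### A.3 Proof of Lemma 3

In the interior of $N_v$ we have $\nabla\sigma_K=v$, which gives the gradient formula. The facets of $N_v$ are the cones $N_e$ with $e\ni v$. Their outer normals are the directions $\hat e$, oriented away from $v$. The divergence theorem gives

$$\nabla p_v=-\sum_{e\ni v}\gamma_e\hat e.\tag{7}$$

Pairing the two ends of each edge in $\sum_vv\nabla p_v^\top$ gives the Hessian formula.

Let $u_0$ be the point of the cone $N$ nearest to $w$. For $u\in N$ we have $\|u-w\|^2\ge\rho^2+\|u-u_0\|^2$, which gives the upper bound. For the lower bound, integrate over $u_0+\{u\in N:\|u\|\le1\}\subseteq N$. □

## B Detailed Proof of Theorem 1

### B.1 Proof of Lemma 4

Define $\mathcal I(p)=\varphi(t)$, where a standard normal variable exceeds $t$ with probability $p$. This function is concave on $[0,1]$ and vanishes at both ends. The Gaussian isoperimetric inequality (Borell, 1975) states that a set of Gaussian measure $p$ has Gaussian surface area at least $\mathcal I(p)$. Applied to $\bigcup_{v\in S}N_v$, it gives $\gamma(\partial S)\ge\mathcal I(p(S))$.

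If $K$ has $n_K$ vertices, then $p(S)\le1-1/n_K$. Concavity yields

$$\mathcal I(t)\le n_K\,\gamma(\partial S)\qquad\text{for }0\le t\le p(S).\tag{8}$$

Taking $t=p(S)/2$ and using $\mathcal I(t)\ge2t\,\mathcal I(1/2)$ proves the first claim.

For $v\in S$, fix a unit vector $u$ in the interior of $N_v$. By (7), every edge $e\ni v$ satisfies

$$c\,\gamma_e\le\langle u,\nabla p_v\rangle=\mathbb E\big[\langle u,Z_2\rangle\,1\{w+Z_2\in N_v\}\big]\le\mathcal I(p_v).$$

The last step holds because a half-space maximizes this expectation among events of given probability. Now use (8) with $t=p_v$. □

### B.2 Proof of Lemma 5

For $z\in K$, put $\operatorname{gap}_u(z)=\sigma_K(u)-\langle u,z\rangle$. This is a nonnegative affine function on $K$. Hence, if $z_0$ is in the relative interior of a face $Q'$, then

$$\max_{Q'}\operatorname{gap}_u\le C(z_0)\operatorname{gap}_u(z_0)\qquad\text{for all }u.\tag{9}$$

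For a vertex $v$ of $Q$, let $Q'$ be the smallest face containing $v$ and $e$. In both cases of the lemma, the space

$$\Pi=(L(Q)+L(Q'))\cap L(Q)^\perp$$

has dimension at least two. In case (i), this is because $Q'$ has at least three vertices. In case (ii), $Q'$ lies in neither facet, so it contains the two edges at $v$ that leave these facets. These edges are independent modulo $L(Q)$.

Put $\Delta=\sigma_K-\sigma_Q$, which is a Lipschitz function. We claim that

$$\Delta=0\text{ on the ball of radius }\rho\text{ about }w\quad\Longrightarrow\quad\operatorname{dist}(w,N_e)\ge(1+c)\rho.\tag{10}$$

By homogeneity, take $\rho=1$. Let $u\in N_e$ and $t>0$ satisfy $\|u-w\|\le1+t^2$. Choose a vertex $v$ of $Q$ attaining $\sigma_Q(u)$. Then $\operatorname{gap}_u(v)=\Delta(u)\le Ct^2$, while $\operatorname{gap}_u$ vanishes on $e$. The barycenter of $v$ and the two ends of $e$ is in the relative interior of $Q'$. By (9), $\operatorname{gap}_u\le Ct^2$ on $Q'$.

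Choose a unit vector $a\in\Pi$ orthogonal to $u-w$. No nonzero vector of $\Pi$ is orthogonal to $L(Q')$. By compactness, and after a change of sign if necessary, some $z\in Q'$ has $\langle a,z-v\rangle\ge c_0$, where $c_0>0$ depends only on $K$. Since $a\perp L(Q)$, the vertex $v$ also attains $\sigma_Q(u+ta)$. Therefore

$$\Delta(u+ta)\ge\langle u+ta,z-v\rangle\ge c_0t-Ct^2 .$$

On the other hand, $\|u+ta-w\|\le1+2t^2$, so $\Delta(u+ta)\le Ct^2$. Thus $t$ is bounded below by a positive constant, which proves (10).

Finally, take $\rho=\operatorname{dist}(w,\bigcup_{v\in S}N_v)$. If $\rho>0$, then $\Delta$ vanishes on the corresponding ball. In all cases, Lemma 3 and (10) give

$$\gamma_e\le e^{-(1+c)^2\rho^2/2}\le Ce^{-(1+c)(\rho+1)^2/2}\le C'p(S)^{1+c}.\qquad\square$$

### B.3 Proof of Lemma 6

Pass to a subsequence along which one vertex $v_0$ always maximizes $p_v$, every $p_v$ converges, and every $\gamma_e/\mu_n$ converges in $[0,\infty]$. Call an edge *heavy* if this limit is infinite. Let $W$ be the connected component of $v_0$ in the graph of heavy edges, and let $S$ be the set of remaining vertices.

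No edge of the cut is heavy, so $\gamma(\partial S)=O(\mu_n)$. By Lemma 4, every heavy edge has both ends in $W$, and

$$p(S)=O(\mu_n).\tag{11}$$

In particular, $\bar z\in\operatorname{conv}W$.

Let $V$ be the span of the heavy edges. Their part of $M_n$ has range $V$, and its nonzero eigenvalues tend to infinity. The rest of $M_n$ converges to some $M'\succeq0$. Block inversion gives

$$(H_n+M_n)^{-1}\to R_V(H+M').\tag{12}$$

*Step 1: $V=L(Q_*)$ for a face $Q_*\ni\bar z$.*

Suppose first that $K$ is simple. If an edge $e$ has an end in a face $Q$, then $e$ and the edges of $Q$ at that end span a face with direction space $L(Q)+\mathbb R\hat e$. Start from $v_0$ and add the heavy edges in a connected order. This produces a face $Q_*\supseteq W$ with $L(Q_*)=V$.

Suppose instead that $\dim Q_0\ge\dim K-1$. The point $\bar z$ is an average of vertices with $\lim p_v>0$. For these vertices, $\operatorname{dist}(w_n,N_v)$ is bounded by Lemma 3, and so is $\operatorname{gap}_{w_n}(v)$. By (9), $\operatorname{gap}_{w_n}$ is bounded on $Q_0$. The error bound of Hoffman (1952) for linear inequalities gives $\operatorname{dist}(w,N_v)\le C\operatorname{gap}_w(v)$. Hence every vertex of $Q_0$ has $\lim p_v>0$ and lies in $W$. Thus $L(Q_0)\subseteq V\subseteq L(K)$, and we can take $Q_*\in\{Q_0,K\}$.

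*Step 2: the finite part is diagonal.*

Let $Q_1,\dots,Q_k$ be the facets containing $Q_*$, with normals $a_1,\dots,a_k\in L(K)$. Together with a basis of $L(K)^\perp$, these normals form a basis $U$ of $V^\perp$. If $k\ge2$, then $K$ is simple. For $i\ne j$, only edges contained in neither $Q_i$ nor $Q_j$ contribute to $a_i^\top M'a_j$. Since $W\subseteq Q_i\cap Q_j$, Lemma 5(ii) and (11) give $\gamma_e=O(\mu_n^{1+c})$ for these edges. Therefore

$$U^\top M'U=\operatorname{diag}(t_1,\dots,t_k,0,\dots,0),\qquad t_j\ge0 .$$

*Step 3: averaging over faces.*

Let one $t_j$ run from $0$ to $\infty$ with the others fixed. By the Sherman–Morrison formula, the matrix $U(U^\top HU+\operatorname{diag}(t,0))^{-1}U^\top$ moves along a line segment. The endpoint $t_j=\infty$ corresponds to deleting the column $a_j$.

Apply this to each $j$ in turn. The limit in (12) becomes a convex combination of matrices in which each $t_j$ is $0$ or $\infty$. Such a matrix is $R_Q$ for $Q=K\cap\bigcap_{t_j=0}Q_j$, and this face contains $\bar z$. □

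### B.4 Proof of Theorem 1

Locally uniform convergence and strong convexity give $y_n=y^*_{\nu_n}(x_n)\to\bar y$. Since $Z_1$ and $Z_2$ are independent, the smoothing of $\lambda_ir_i$ is the product of the two smoothed factors.

Take any subsequence. By localization and (5), along a further subsequence the gradient of the smoothed $r_i$ at $y_n$ tends to some $\bar z_i\in K_i$. The optimality condition for $y_n$ gives $\sum_i\lambda_i(\bar x)\bar z_i=\bar z$. Hence $\nabla^2_{21}g_{\nu_n}(x_n,y_n)\to B$. Also $\nabla\bar\sigma(w_n)\to\bar z$, where $w_n=(y_n-\bar y)/\mu_{2,n}$.

Let $\lambda_{i,n}$ be the smoothed weights at $x_n$. The polytope $\sum_i\lambda_{i,n}K_i$ has the same normal cones as $K$, and its edge lengths tend to those of $K$. By localization and (5), $\nabla^2_{22}g_{\nu_n}(x_n,y_n)$ has the form $H_n+M_n$ of Lemma 6.

If $r$ is simple, so is $K$. If $d_1=1$, counting dimensions in (4) gives $\dim Q_0\ge\dim K-1$. In both cases, (3) and Lemma 6 show that the hypergradients are bounded and that their limit points lie in $\mathcal H(\bar x)$. This set equals $\partial F(\bar x)$ by Lemma 1.

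For the last claim, the optimality condition for the Bregman step is

$$-\nabla F_{\nu_n}(x_n)-\frac{\nabla\psi(x_n^+)-\nabla\psi(x_n)}{\alpha_n}\in\partial h(x_n^+)+N_{\mathcal X}(x_n^+).$$

The fraction tends to zero and $x_n^+\to\bar x$. The right side is the subdifferential of a closed convex function, so its graph is closed. Passing to a convergent subsequence shows that $\bar x$ is stationary. □

## C Detailed Proof of Theorem 2

### C.1 Proof of Lemma 7

Put $\theta_j=\langle s,\hat e_j\rangle$. For every $j$ we have $\langle w,\hat e_j\rangle\le-\varrho+\Theta/\varrho$. Since $N_v=\{u:\langle u,\hat e_j\rangle\le0\text{ for all }j\}$, the Gaussian tail bound gives $1-p_v=O(\mu)$. This proves the claim about the gradient. By Lemma 5(i), it also gives $\gamma_e=o(\mu)$ for every edge that does not contain $v$.

For an edge at $v$, we have $\gamma_{e_j}=\varphi(\langle w,\hat e_j\rangle)\,\pi_j$. Here $\pi_j$ is the probability that a standard Gaussian in $\hat e_j^\perp$, centered at the projection $w^j$ of $w$, lies in $N_v$. If $j\notin I$, the first factor is $o(\mu)$. If $j\in I$, then

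$$\gamma_{e_j}/\mu=\pi_j\exp\big(\theta_j-\theta_j^2/(2\varrho^2)\big).$$

Fix $A>0$. If $\theta_j\le-A$, this number and $\exp(\theta_j)$ both lie in $[0,\exp(-A)]$. If $-A\le\theta_j\le\Theta$, then for $l\ne j$,

$$\langle w^j,\hat e_l\rangle\le-(1-\langle\hat e_j,\hat e_l\rangle)\varrho+o(1)\to-\infty .$$

Hence $\pi_j\to1$ uniformly in this range. Letting $\mu\to0$ and then $A\to\infty$ finishes the proof. □

### C.2 Proof of Lemma 8

Let $E$ be the span of a face of $\mathcal C$. Call an index $l$ a *pivot* of $E$ if the coordinate $\xi_l$, restricted to $E$, is not a linear combination of $\xi_1,\dots,\xi_{l-1}$. Let $\xi^E$ be the unique point of $E$ whose pivot coordinates all equal $1$.

We first show that the $D$-orthogonal projection $\xi$ of $\mathbf 1$ onto $E$ tends to $\xi^E$ as the ratios $\kappa_i/\kappa_{i+1}$ tend to infinity. Choose a basis of $E$ whose vector $u^l$ has its first nonzero entry, equal to $1$, at the pivot $l$. Dividing the equation $(u^l)^\top D(\xi-\mathbf 1)=0$ by $\kappa_l$ gives $\xi_l=1+o(1)(1+\|\xi\|)$. The pivot coordinates determine $\xi$, so $\xi\to\xi^E$.

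Since $\mathcal C\ne\mathbb R^k_+$, some coordinate vector $a$ is not in $\mathcal C$. Let $i_0$ be the index of its nonzero entry. Suppose that $a$ is a convex combination, with positive weights, of the points $\xi^E$ with $E\in\mathcal E$. We show by induction on $l$ that for every $E\in\mathcal E$:

- if $l\ne i_0$, the coordinate $\xi_l$ vanishes on $E$;
- if $l=i_0$, then $l$ is a pivot of $E$.

Assume this for all smaller indices. If $l$ is a pivot, then $\xi^E_l=1$. If it is not a pivot and $l\le i_0$, then $\xi_l$ vanishes on $E$. If it is not a pivot and $l>i_0$, then $\xi_l=t\,\xi_{i_0}$ on $E$ for some $t$, and $\xi_l^E=t$. Here $t\ge0$, because $E$ is spanned by nonnegative vectors and one of them has $\xi_{i_0}>0$.

Thus $\xi^E_l\ge0$ in every case, with equality only if $\xi_l$ vanishes on $E$. Moreover $\xi^E_{i_0}\in\{0,1\}$. Comparing with the $l$-th coordinate of $a$ completes the induction.

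It follows that $E=\mathbb Ra$, so $a\in\mathcal C$, which is a contradiction. Hence $a$ lies outside the closed convex hull of the finitely many points $\xi^E$. Any $b\in(0,1)^k$ close enough to $a$ has the required property. □

### C.3 Proof of Theorem 2

*Step 1: choice of edges.*

Let $K=\partial r(\bar y)$ be non-simple of dimension $k$, and put $L=L(K)$. Every face of $K$ is the subdifferential of $r$ at a nearby point, so all proper faces are simple. Let $v$ be a vertex with more than $k$ edges, and direct these edges away from $v$.

Choose a facet through $v$. Let $e_1,\dots,e_{k-1}$ be its edges at $v$, and let $n\in L$ be its outer normal. The other edges $e_j$ at $v$, indexed by $j\ge k$, satisfy $\langle n,\hat e_j\rangle<0$. The line

$$\{w\in L:\langle w,\hat e_i\rangle=-1\text{ for }i<k\}$$

is parallel to $n$. It therefore contains a point $w_0$ with $\max_{j\ge k}\langle w_0,\hat e_j\rangle=-1$. Let $I=\{j:\langle w_0,\hat e_j\rangle=-1\}$.

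Choose $s_0\in L$ close to $n$ so that the numbers $\langle s_0,\hat e_j\rangle$ are distinct. After relabeling within the two groups of edges, we have $\{1,\dots,k\}\subseteq I$ and

$$\langle s_0,\hat e_1\rangle>\dots>\langle s_0,\hat e_k\rangle>\langle s_0,\hat e_j\rangle\qquad(j\in I,\ j>k).\tag{13}$$

The vectors $\hat e_1,\dots,\hat e_k$ form a basis of $L$. Write $\hat e_j=\sum_{i\le k}\beta_{ji}\hat e_i$, and note that $\beta_{jk}>0$ for $j\ge k$. As coordinates for $y$, use

$$\xi_i=\langle y-\bar y,\hat e_i\rangle\quad(i\le k),$$

together with the component $y^\perp$ of $y-\bar y$ in $L^\perp$.

Put $\mathcal C=\{\xi:\beta_j^\top\xi\ge0\text{ for all }j\}\subseteq\mathbb R^k_+$. This is $-(N_v\cap L)$ in the new coordinates, and its faces span the spaces $L\cap L(Q)^\perp$ with $Q\ni v$. An edge at $v$ is not a nonnegative combination of other edges at $v$, so $\beta_{k+1}$ has a negative entry. Hence $\mathcal C\ne\mathbb R^k_+$. Fix $b$ from Lemma 8.

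*Step 2: the instance and part (a).*

For a large parameter $\omega$, put $\kappa_j=|e_j|\exp(\omega\langle s_0,\hat e_j\rangle)$ and $D=\operatorname{diag}(\kappa_1,\dots,\kappa_k)$. Define

$$q_0=\tfrac12\|D^{1/2}\xi-x\|^2+\tfrac12\|y^\perp\|^2-\langle v,y\rangle,\qquad f_0=b^\top D^{1/2}x-\mathbf 1^\top D\xi .$$

For this instance, $y^*(0)=\bar y$ and $\bar z=v$. The branch (6) of a face $Q\ni v$ is $\xi=P_QD^{-1/2}x$, where $P_Q$ is the corresponding $D$-orthogonal projection. Thus

$$\mathcal H(0)=D^{1/2}\big(b-\operatorname{conv}\{P_Q\mathbf 1:Q\ni v\}\big).$$

By (13) and Lemma 8, this set omits $0$ for all large $\omega$.

Let $\mathcal N$ be a ball about $(0,\bar y)$ on which localization holds. The derivative of $\nabla_2q_0$ with respect to $(x,y^\perp)$ is invertible. If $q$ is $C^2$-close to $q_0$, the contraction principle gives a point $(\tilde x,\tilde y)$ near $(0,\bar y)$ with $\xi=0$ and $\nabla_2q(\tilde x,\tilde y)=-v$.

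At this point $\partial r(\tilde y)=K$, so $y^*(\tilde x)=\tilde y$. The same invertibility gives (4). The set $\mathcal H(\tilde x)$ uses the same faces as before and depends continuously on the derivatives of $f$ and $q$. Lemma 1 therefore proves (a) for small $\epsilon_0$.

*Step 3: the smoothed flow almost separates.*

Put

$$\chi_i(\theta)=\frac1{1+\exp\theta}\Big(\frac1{1+\exp\theta}-b_i\Big).$$

Since $0<b_i<1$, we have $|\chi_i|\le1$. There are also $\Theta>0$ and $\delta\in(0,1)$ such that, for all $i$,

$$\chi_i(\theta)\ge2\delta\quad\text{for }\theta\le-\Theta,\qquad\chi_i(\Theta)\le-2\delta.\tag{14}$$

Fix $\Theta'>\Theta\max_j\sum_i|\beta_{ji}|$. None of these constants depends on $\omega$.

Let $\varphi(\varrho)=\mu_2$. For $y=y_\nu^*(x)$, define $s$ and $\theta_j$ by

$$(y-\bar y)/\mu_2=\varrho w_0+(\omega s_0+s)/\varrho,\qquad\theta_j=\langle s,\hat e_j\rangle .$$

Then $\theta_j=\sum_{i\le k}\beta_{ji}\theta_i$. For $i\le k$, $\theta_i$ is an increasing affine function of $\xi_i$. The definition has three consequences as $\nu\to0$:

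- if $\theta_i\le\Theta$, then $\xi_i<0$;
- if $|\theta_i|\le\Theta$, then $\xi_i=o(1)$;
- if $\langle y-\bar y,\hat e_j\rangle$ is at most a fixed negative number, then $\theta_j\to-\infty$.

Call $x$ *admissible* if $(x,y)\in\mathcal N$ and $\theta_j\le\Theta'$ for all $j$. At admissible points, Lemma 7 shows that the gradient of the smoothed $r$ is $v+o(1)$. It also shows that the Hessian in the coordinates $\xi$ is

$$M=\sum_{j\in I}\kappa_j\exp(\theta_j)\beta_j\beta_j^\top+o(1).$$

For the instance $(f_0,q_0)$, put $J=(I_k+D^{-1}M)^{-1}$. The matrix $DJ$ is symmetric. Up to $o(1)$ errors from localization, $\partial\xi/\partial x=JD^{-1/2}$ and $\nabla F_\nu=D^{1/2}(b-J\mathbf 1)$. Along the gradient flow, therefore,

$$\dot\xi=J(J\mathbf 1-b)+o(1).$$

The terms with $j\le k$ contribute $\operatorname{diag}(\exp\theta_i)$ to $D^{-1}M$. By (13), the terms with $j>k$ contribute a matrix that tends to zero as $\omega\to\infty$, uniformly over admissible points. Fix $\omega$ so large that Step 2 applies and $|\dot\xi_i-\chi_i(\theta_i)|\le\delta/2+o(1)$.

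By (3), the velocity $\dot y$ depends continuously on the first derivatives of $f_\nu$ and the second derivatives of the smoothed $q$. This dependence is uniform in the positive semidefinite Hessian of the smoothed $r$. For small $\epsilon_0$ and then small $\nu$, the perturbed instance thus satisfies

$$|\dot\xi_i-\chi_i(\theta_i)|\le\delta\qquad\text{at every admissible point.}\tag{15}$$

At such points we also have $\nabla_2q(x,y)+v=o(1)$. Subtract $\nabla_2q(\tilde x,\tilde y)+v=0$ and use the invertibility from Step 2. This gives

$$\|x-\tilde x\|+\|y^\perp-\tilde y^\perp\|\le C\|\xi\|+o(1).\tag{16}$$

*Step 4: part (c).*

Choose $\epsilon\in(0,\delta/4]$ such that $\epsilon\sum_{i<k}|\beta_{ji}|<\beta_{jk}/4$ for all $j>k$. For a small $\tau>0$, put

$$\Omega=(-\epsilon\tau,0)^{k-1}\times(-2\tau,-\tau).$$

Points of $\Omega$ satisfy $\beta_j^\top\xi<0$ for all $j$. So for $x\in D^{1/2}\Omega$, the solution of the unperturbed, unsmoothed lower level has $\xi=D^{-1/2}x$ and $y^\perp=0$.

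Let $\mathcal U$ be an open ball whose closure lies in $D^{1/2}\Omega$. Take $\epsilon_0$ and $\nu$ small. By strong convexity, every $x(0)\in\mathcal U$ is then admissible, has $\xi(0)\in\Omega$, and has $\theta_j<-\Theta$ for all $j$.

As long as the trajectory remains admissible, (14) and (15) give the following for each $i\le k$:

1. $|\dot\xi_i|\le2$.
2. While $\theta_i\le-\Theta$, the coordinate $\xi_i$ increases at rate at least $\delta$.
3. Once $\theta_i$ enters $[-\Theta,\Theta]$, it cannot leave.

We check that admissibility is never lost. First, $|\xi_i|\le2\tau$ for all $i$. By (16), the pair $(x,y)$ stays in the interior of $\mathcal N$ if $\tau$ and $\epsilon_0$ are small. Next, $\theta_i\le\Theta<\Theta'$ for $i\le k$. It remains to bound $\theta_j$ for $j>k$.

Up to time $T_1=\epsilon\tau/\delta\le\tau/4$, we have $\xi_k\le-\tau/2$ and $|\xi_i|\le\epsilon\tau$ for $i<k$. Hence $\langle y-\bar y,\hat e_j\rangle\le-\beta_{jk}\tau/4$, and $\theta_j<0$. After time $T_1$, we have $|\theta_i|\le\Theta$ for all $i<k$. Since $\beta_{jk}>0$ and $\theta_k\le\Theta$,

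$$\theta_j=\sum_{i\le k}\beta_{ji}\theta_i\le\Theta\sum_i|\beta_{ji}|<\Theta'.$$

So the trajectory exists and is admissible for all time. From time $T=2\tau/\delta$ on, $|\theta_i|\le\Theta$ for every $i\le k$, and thus $\xi=o(1)$. Estimate (16) proves (c).

*Step 5: part (b).*

Let $\mathcal T_\nu$ be the set of admissible points with $|\theta_i|\le\Theta$ for all $i\le k$. It is compact. By Step 4 it is nonempty and forward invariant, and by (16) it shrinks to $\tilde x$.

A minimizer of $F_\nu$ over $\mathcal T_\nu$ must be an equilibrium, since otherwise the flow would decrease $F_\nu$ within $\mathcal T_\nu$. By (14) and (15), an equilibrium has $|\theta_i|<\Theta$ for all $i\le k$. The minimizer is therefore interior to $\mathcal T_\nu$, so it is a local minimizer of $F_\nu$. □
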